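# Sharp Learning-Rate Thresholds for Learning Unstable Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent needs a small learning rate to fit an unstable linear system. Nar, Xue and Dai (2020) quantified this with a necessary condition for convergence to a given solution with zero training error. A change of state coordinates can make their condition arbitrarily weak. We replace it with a sharp bound that requires neither a choice of coordinates nor an exact fit, and we deduce an iteration lower bound that is exponential in the horizon $T$. We then determine the largest learning rate at which the system can be identified. For the squared-error loss we find its order for every minimal unstable system, and its leading constant when the rightmost eigenvalues are simple. For the time-weighted logarithmic loss and generic initial states, it equals $e^{-(\Lambda-\mu)T+O(\log T)}$, where $\Lambda$ and $\mu\ge0$ are the growth rates of the fastest and slowest outputs. This loss therefore removes the exponential barrier exactly when every output sees a fastest mode. In that case we prove local convergence in polynomially many iterations, and a small change to the loss extends this guarantee to the remaining systems.

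## 1 Introduction

A state-space model explains a time series through a hidden state, a law for its evolution, and a map from states to outputs. When the initial state is unknown, fitting such a model is a nonconvex problem, which is commonly attacked with gradient descent. Instability makes this hard, because late samples become very sensitive to the parameters.

Nar, Xue and Dai (2020) studied this effect for the model $Ce^{At}s_k$. Their Theorem 1 states that, from almost every initialization, convergence to a solution $(\hat A,\hat C,\{\hat s_k\})$ with zero squared error requires a learning rate

$$\delta\le \frac{2}{\lambda_{\min}\big(\rho^2\sum_{k}\sum_{t} t^2e^{2\Lambda t}\hat s_k\hat s_k^\top\big)}. \tag{1}$$

Here $\Lambda$ is the real part of a rightmost eigenvalue of $\hat A$, and $\rho$ is the largest value of $\|\hat Cu\|$ over its unit eigenvectors $u$. Their Theorem 2 gives a milder necessary condition for a time-weighted logarithmic loss. Three difficulties remain.

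1. Condition (1) concerns one solution among infinitely many. If the state has dimension at least two and the eigenvalue is simple, its right side is unbounded over the solution set (Section 5). It then excludes no learning rate.
2. The assumption of zero error leaves out noisy data, local minima and random initial states.
3. Weakening a necessary condition does not prove convergence. It is thus unknown which systems the logarithmic loss makes easier to learn.

We address all three by working with quantities that do not depend on the state coordinates.

### 1.1 Our contributions

1. We bound the learning rate in terms of the data, the model order and the quality of the final fit (Theorem 1). The data are arbitrary and the constant is optimal. From a stable initialization, a constant learning rate therefore either fails to converge to a good fit or takes exponentially long (Corollary 1).
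2. We give matching necessary and sufficient conditions on the learning rate for both losses (Theorems 2 and 3). They hold for every fixed model order at least that of the system.
3. We characterize the systems for which the logarithmic loss converges locally at a polynomial rate, and we repair it for the others (Theorems 3 and 4).

### 1.2 Related works

Hardt et al. (2018) proved convergence of a projected gradient method for a class of stable systems, and Miller and Hardt (2019) gave a scalar example of divergence from an unstable initialization. Ribeiro et al. (2020) proved exponential upper bounds on the smoothness constant of simulation losses. Aceituno et al. (2025) related the roughness of such losses to the horizon. Kamber and Parhi (2026) computed the largest Hessian eigenvalue at a given global minimum of a linear recurrent network. These results do not determine the least curvature over all solutions, which is what limits the learning rate.

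For feedforward linear networks, this least curvature was studied by Mulayoff and Michaeli (2020) and Marion and Chizat (2024), and determined by Fang et al. (2026). We follow the last paper in defining the threshold and reducing it to curvature. The reduction combines null-set arguments (Panageas and Piliouras, 2017; Ahn et al., 2022; Crăciun and Ghoshdastidar, 2024) with the convergence argument of Absil et al. (2005).

Testing the Hessian along a mode of the system comes from Nar et al. (2020). Hessian identities derived from rescalings appear in Kunin et al. (2021). Choosing coordinates to reduce sensitivity, for instance by making the state matrix normal, is classical in filter design (Gevers and Li, 1993).

## 2 Problem Formulation

For $k=1,\dots,K$ we observe $x_k(t)\in\mathbb R^m$ at the instants of a finite set $\mathcal T_k\subset(0,T]$. Let $N=\sum_k|\mathcal T_k|$, and let $t_{\min}$ be the earliest instant. A model of order $d$ is a triple $\theta=(A,C,S)$ with $A\in\mathbb R^{d\times d}$, $C\in\mathbb R^{m\times d}$ and $S=[s_1\cdots s_K]$. Its output is

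$$y_k(t)=Ce^{At}s_k .$$

Sampled signals carry the inner product $\langle u,v\rangle=\sum_k\sum_{t\in\mathcal T_k}u_k(t)^*v_k(t)$ and its norm. We write $tx$ for the signal $t\,x_k(t)$, and $x_{kj}(t)$ for the $j$-th coordinate of $x_k(t)$. Parameters carry the Euclidean norm, and unmarked matrix norms are spectral. Gradient descent on a loss $L$ is the iteration

$$\theta_{i+1}=G(\theta_i),\qquad G(\theta)=\theta-\delta\nabla L(\theta).$$

The matrices $A$ and $C$ are always trained. We allow the three treatments of the initial states considered by Nar et al., adding randomness to the third.

1. The $s_k$ are fixed.
2. The $s_k$ are trained.
3. The $s_k$ come from a possibly randomized estimator with trained parameters $\phi$. Inner products then include an expectation, and the loss may contain an extra term $\mathcal L(\phi)$. We assume that the total loss is $C^2$.

Theorem 1 covers all three cases. The other results concern case 2. Theorems 2–4 also use the following assumption.

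**Assumption 1.** The data are the output of a controllable and observable model $\theta_*=(A_*,C_*,S_*)$ of order $n$. The eigenvalues of $A_*$ have largest real part $\Lambda>0$ and largest imaginary part $\Omega$. Each $\mathcal T_k$ is the part in $(0,T]$ of a fixed sequence $0=t_{k,0}<t_{k,1}<\cdots$ with gaps in $[h_0,h]$, where $h_0>0$ and $h\Omega<\pi$.

The last inequality is the Nyquist condition, and the sampling may be irregular. Statements under Assumption 1 are for all sufficiently large $T$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $T$. We write $a^+=\max\{a,0\}$.

A model is *exact* if $y_k(t)=x_k(t)$ for all $k$ and all $t\ge0$. A learning rate is *admissible* if gradient descent converges to an exact model from a set of initializations of positive Lebesgue measure. The *threshold* $\delta^*$ is the supremum of the admissible rates. Whenever we bound $\delta^*$ from below, we show that every rate below that bound is admissible. For a convergent run, the *convergence factor* is

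$$R=\limsup_{i\to\infty}\|\theta_i-\theta_\infty\|^{1/i}.$$

## 3 Learning with Squared-Error Loss

Let $L=\|x-y\|^2$ with $x\ne0$. We measure the quality of a model by the fraction of the data that it explains,

$$\eta=1-\|x-y\|^2/\|x\|^2 .$$

The energy of the data is located in time with mean and standard deviation

$$\bar t=\langle x,tx\rangle/\|x\|^2,\qquad \sigma=\|(t-\bar t)x\|/\|x\|.$$

**Theorem 1.** *Let the data and the model order $d$ be arbitrary. Fix $\delta>0$, outside a countable set in case 3. For almost every initialization, if gradient descent converges to a model with $\eta>0$, then*

$$\delta\le\frac{d}{\eta\,\tau_\eta^2\,\|x\|^2},\qquad \tau_\eta=\max\Big\{t_{\min},\ \bar t-\sigma\sqrt{(1-\eta)/\eta}\Big\}. \tag{2}$$

*If the limit has zero error, then moreover $\delta\le d/\|tx\|^2$.*

*Proof.* See Appendix A. ∎

Under Assumption 1 we have $\bar t=T-O(1)$ and $\sigma=O(1)$. Explaining any fixed fraction of the data thus requires $\delta=O(T^{-2}e^{-2\Lambda T})$. This holds even for a single trajectory, where (1) is void for $d\ge2$. Section 5 shows that (2) is sharp for every $d$ and $\eta$.

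The proof uses the shift $A\to A+aI$, which multiplies the output by $e^{at}$ in every coordinate system. With nonzero error, the curvature along this shift contains a term of unknown sign. We control it by also rescaling $C$ and using the fact that the Hessian at the limit is positive semidefinite.

A small learning rate alone does not imply slow training, since gradients may be large. But (2) holds wherever the algorithm ends, so it can be applied to the start of the run.

**Corollary 1.** *Fix $\delta>0$, $T\ge1$, $\kappa\ge1$ and $\alpha\ge0$. Put $b=41\kappa^4T\sqrt N e^{\alpha T}$ and suppose $\|x\|\ge8b$. Consider initializations with $\|C_0\|,\|S_0\|\le\kappa$ and $\|e^{A_0t}\|\le\kappa e^{\alpha t}$ on $[0,T]$. For almost every one of them, if gradient descent converges to a model with $\eta\ge1/2$, then $\eta(\theta_i)<1/4$ for all*

$$i\le\frac{t_{\min}^2\|x\|}{6d\kappa Tb}.$$

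*Proof.* See Appendix A. ∎

Under Assumption 1, with $\kappa$ and $\alpha<\Lambda$ fixed, this number of iterations is $\gtrsim T^{-5/2}e^{(\Lambda-\alpha)T}$. A stable $A_0$ allows $\alpha=0$.

We next determine the threshold. For a spectral projector $P$ of $A_*$, let $x^P_k(t)=C_*e^{A_*t}Ps_{*k}$ be the corresponding part of the data. Let $\nu$ be the largest size of a Jordan block with real part $\Lambda$.

**Theorem 2.** *Let Assumption 1 hold and fix $d\ge n$.*

*(a) We have $\delta^*\le n/\|tx\|^2$ and*
$$\delta^*\asymp\|tx\|^{-2}\asymp T^{-2\nu}e^{-2\Lambda T}.$$

*(b) Suppose that the eigenvalues with real part $\Lambda$ are simple, with spectral projectors $P_a$. Then*
$$\delta^*=\frac{1+O(1/T)}{\lambda_{\max}(\Gamma)},\qquad \Gamma_{ab}=\langle tx^{P_a},tx^{P_b}\rangle .$$

*(c) Let $d=n$, and let $P\neq0$ be a real spectral projector of $A_*$. For every $\delta$ and almost every initialization that leads to an exact model,*
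$$R\ge1-2n^2\,\|tx^P\|^2/\|tx\|^2 .$$

*Proof.* See Appendix B. ∎

**Remark 1.** If $A_*$ has a stable eigenvalue, part (c) gives $R\ge1-O(T^{-2\nu}e^{-2\Lambda T})$. Nar et al. predicted such slow convergence from a quadratic approximation at one solution. Part (c) proves it for the actual iteration, uniformly over solutions.

## 4 Learning with Time-Weighted Logarithmic Loss

For $\epsilon>0$, the loss of Nar et al. is

$$L=\sum_k\sum_{t\in\mathcal T_k}\sum_{j=1}^m\frac{\big(F_\epsilon(y_{kj}(t))-F_\epsilon(x_{kj}(t))\big)^2}{t^2},\qquad F_\epsilon(\xi)=\operatorname{sign}(\xi)\log\Big(1+\frac{|\xi|}{\epsilon}\Big). \tag{3}$$

Near a solution, it divides the error in each output by the size of that output. However, a small change in the parameters can leak a fast mode into a slow output, and this error is not scaled down enough. The next theorem gives the cost of the leak in the best coordinates.

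Assume that $C_*$ has no zero row. Define the growth rate of output $j$, and the slowest rate clipped at zero, by

$$\Lambda_j=\lim_{t\to\infty}t^{-1}\log\|e_j^\top C_*e^{A_*t}\|,\qquad \mu=\min_j\Lambda_j^+ .$$

**Theorem 3.** *Fix $A_*$, $C_*$, the sampling sequences and $d\ge n$. For almost every $S_*$ satisfying Assumption 1, the loss (3) has the following properties.*

*(a) Its threshold is*
$$\delta^*=e^{-(\Lambda-\mu)T+O(\log T)}.$$

*(b) If $\mu=\Lambda$ and exactly one eigenvalue, counted with multiplicity, has real part $\Lambda$, then*
$$\delta^*=\frac{1+O(T^{-1/2})}{mN}.$$

*(c) If $d=n$, then for every $\delta$ and almost every initialization that leads to an exact model, $R\ge1-T^{O(1)}e^{-(\Lambda-\mu)T}$.*

*Proof.* See Appendix C. ∎

A system with one output has $\mu=\Lambda$ by observability. This is consistent with the successful single-output experiments of Nar et al. When $\mu<\Lambda$, the logarithmic loss lowers the exponent from $2\Lambda$ to $\Lambda-\mu$ but does not remove it.

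To remove it, replace $\epsilon$ in the terms of (3) at time $t$ by a running maximum of the data:

$$\epsilon(t)=\epsilon+\max\{\|x_k(t')\|:\ 1\le k\le K,\ t'\in\mathcal T_k,\ t'\le t\}. \tag{4}$$

**Theorem 4.** *Let Assumption 1 hold with $d=n$. Suppose that either*

*(i) the loss is (3), $\mu=\Lambda$, and $S_*$ lies outside the null set of Theorem 3; or*

*(ii) the loss is (3) with the offset (4).*

*For every exact model $\hat\theta$ there are constants $p,c>0$ such that gradient descent with $\delta=T^{-p}$, started anywhere within distance $T^{-p}$ of $\hat\theta$, converges to an exact model $\theta_\infty$ and satisfies*
$$\|\theta_i-\theta_\infty\|\le(1-cT^{-p})^i .$$

*Proof.* See Appendix D. ∎

The whole model, including its stable modes, is thus recovered to accuracy $\varepsilon$ in $O(T^p\log(1/\varepsilon))$ iterations.

## 5 Examples

**Condition (1) over the solution set.** Let $d\ge2$, and let the eigenvalue in (1) be simple with unit eigenvector $u$. Choose $l$ so that $u$ is not a multiple of $e_l$, and let $Q$ multiply the $l$-th coordinate by $\varepsilon$. The model $(Q\hat AQ^{-1},\hat CQ^{-1},Q\hat S)$ is again a solution. As $\varepsilon\to0$, its value $\rho=\|\hat Cu\|/\|Qu\|$ stays bounded, so the $(l,l)$ entry of the matrix in (1) is $O(\varepsilon^2)$. The right side of (1) therefore tends to infinity.

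**Sharpness of Theorem 1.** Given $d$ and $\eta\in(0,1]$, sample all trajectories at one time $t$. Choose the data matrix $X=[x_1(t)\cdots x_K(t)]$ so that $\|X\|_F^2=d/\eta$ and its $d$ largest singular values equal one. Let $U,V$ hold the corresponding singular vectors. Then (2) reads $\delta\le t^{-2}$.

By the Eckart–Young theorem, $\hat\theta=(aI,e^{-at/2}U,e^{-at/2}V^\top)$ is a global minimizer, and it explains the fraction $\eta$. Moreover,

$$L\big(\hat\theta+(Y,Z,\Sigma)\big)=\|X-(U+e^{at/2}Z)e^{Yt}(V^\top+e^{at/2}\Sigma)\|_F^2 .$$

For $Z=0$ and $\Sigma=0$ this equals $L(\hat\theta)+\|I-e^{Yt}\|_F^2$. Hence the largest Hessian eigenvalue tends to $2t^2$ as $a\to-\infty$. By Lemma 4 below, every $\delta<t^{-2}$ gives convergence to a global minimizer from an open set.

**One stable and one unstable mode.** Take two generic trajectories sampled at $1,\dots,T$, with

$$A_*=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C_*=\begin{pmatrix}1&0\\ \gamma&1\end{pmatrix}.$$

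Theorems 2 and 3 give the following thresholds.

| Loss | $\gamma\ne0$ | $\gamma=0$ |
|---|---|---|
| Squared error | $\asymp T^{-2}e^{-2T}$ | $\asymp T^{-2}e^{-2T}$ |
| Logarithmic (3) | $(1+o(1))/(4T)$ | $e^{-T+O(\log T)}$ |

At the true parameters, Theorem 2 of Nar et al. requires only $\delta=O(1/T)$ in both columns. For $\gamma=0$, that condition is exponentially far from sufficient.

## 6 Discussion

**Random initial states.** Nar et al. noted that their theorems do not cover an expected loss over random initial states, because that loss generally cannot vanish. Case 3 of Theorem 1 covers it. This includes $C^2$ variational objectives with deterministic transitions, a fixed prior, and isotropic Gaussian observation noise of fixed variance.

**Nonlinear models.** Let $\dot z=Az+f_\phi(z)$ and $y=Cz$, where $f_\phi$ is Lipschitz and positively homogeneous of degree one. The shift $A\to A+aI$ still multiplies $y$ by $e^{at}$. The proof of Theorem 1 in case 3 therefore applies unchanged whenever the loss is $C^2$.

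**Scope.** Our lower bounds concern convergent runs of gradient descent with a constant learning rate. They do not cover schedules, momentum or clipping. Our convergence guarantees are local and assume noiseless data.

## 7 Conclusion

With the squared-error loss, instability forces an exponentially small learning rate in every coordinate system, even for an approximate fit. The time-weighted logarithmic loss leaves an exponent equal to the gap between the fastest and slowest output growth rates, and a running offset removes it. Whether the modified loss converges in polynomial time from a random initialization remains open.

## Appendix A. Proofs of Theorem 1 and Corollary 1

We first identify the possible limits of gradient descent.

**Lemma 1.** *Preimages of null sets under $G$ are null. For the squared error, this holds for every $\delta$ in cases 1 and 2, and for all but countably many $\delta$ in case 3. For (3) in case 2, it holds for every $\delta$.*

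*Proof.* It suffices to show that $G$ is a local $C^1$ diffeomorphism outside a null set.

In cases 1 and 2, let $\mathcal U$ be the whole parameter space for the squared error. For (3), remove the null set where some sampled $y_{kj}(t)$ vanishes, and let $\mathcal U$ be any component of the remainder. Then $L$ is analytic on $\mathcal U$. The shift $A\to A-aI$ multiplies $y_k(t)$ and all its parameter derivatives by $e^{-at}$. It preserves $\mathcal U$, and it sends $\nabla^2L$ to zero as $a\to\infty$ because $t_{\min}>0$. The analytic function $\det(I-\delta\nabla^2L)$ is thus not identically zero on $\mathcal U$, so its zero set is null.

In case 3, each point belongs to at most $\dim\theta$ of the sets $\{\det(I-\delta\nabla^2L)=0\}$, $\delta>0$. Their measures within any ball therefore have a finite sum. Only countably many of them can have positive measure. ∎

For a sequence $\Delta$, write $|\Delta|_q=\sup_{i\ge0}q^{-i}\|\Delta_i\|$.

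**Lemma 2.** *Let $M$ be symmetric with no eigenvalue of modulus $q>0$. Let $\Pi$ project onto the eigenspaces with eigenvalues of modulus less than $q$. There is $c=c(M,q)$ such that, if $\Delta_{i+1}=M\Delta_i+\xi_i$ and $|\Delta|_q<\infty$, then*
$$|\Delta|_q\le\|\Pi\Delta_0\|+c|\xi|_q .$$

*Proof.* Solving forward on the range of $\Pi$ and backward on its complement gives the Lyapunov–Perron formula
$$\Delta_i=M^i\Pi\Delta_0+\sum_{l<i}M^{i-1-l}\Pi\xi_l-\sum_{l\ge i}M^{i-1-l}(I-\Pi)\xi_l .$$
Negative powers are taken on the complement. After division by $q^i$, both sums are bounded by $|\xi|_q$ times convergent geometric series. ∎

**Lemma 3.** *Let $\delta$ be as in Lemma 1. For almost every initialization, if gradient descent converges to a point near which $L$ is $C^2$, then at that point $\nabla L=0$ and $0\preceq\nabla^2L\preceq(2/\delta)I$.*

*Proof.* A limit is a fixed point of $G$, hence critical. Suppose that the Hessian inequalities fail at such a point. Then $M=I-\delta\nabla^2L$ has spectral radius greater than one. Choose $q>1$ as in Lemma 2 with $\Pi\ne I$.

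Take an open ball about the point on which $\|DG-M\|\le1/(2c)$. If two orbits remain in this ball, Lemma 2 applied to their difference gives $\|\Delta_0\|\le2\|\Pi\Delta_0\|$. The starting points of such orbits thus form a Lipschitz image of a subset of a proper subspace, which is a null set.

Countably many of these balls cover all offending points. An orbit converging to one of the points eventually remains in one of the balls. Lemma 1 completes the proof. ∎

**Proof of Theorem 1.** Let the limit satisfy the conclusion of Lemma 3, and let $y$ be its output. On the plane $(A+aI,(1+c)C)$, with the other parameters fixed, the loss equals a constant plus

$$\psi(a,c)=\|x-(1+c)e^{at}y\|^2 .$$

At the origin, $\psi_c=\psi_a=0$. These equations say that

$$\langle y,x\rangle=\|y\|^2,\qquad\langle ty,x\rangle=\langle ty,y\rangle . \tag{5}$$

In particular, $\|y\|^2=\eta\|x\|^2>0$. Using (5), the second derivatives at the origin are

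$$\psi_{cc}=2\|y\|^2,\qquad\psi_{ac}=2\langle ty,2y-x\rangle=2\langle ty,y\rangle,\qquad\psi_{aa}=2\langle t^2y,2y-x\rangle .$$

Positive semidefiniteness gives $\psi_{ac}^2\le\psi_{aa}\psi_{cc}$. Since $\|I\|_F^2=d$, we also have $\psi_{aa}\le2d/\delta$. Therefore

$$\delta\le\frac{d}{\tau^2\,\eta\|x\|^2},\qquad\text{where }\ \tau=\frac{\langle ty,y\rangle}{\|y\|^2}\ge t_{\min}.$$

It remains to bound $\tau$ by the second term in $\tau_\eta$. The signal $(t-\bar t)x$ is orthogonal to $x$, and (5) gives $\|y-\eta x\|^2=\eta(1-\eta)\|x\|^2$. By (5) and Cauchy–Schwarz,

$$\langle ty,y\rangle=\bar t\,\langle y,x\rangle+\langle y-\eta x,(t-\bar t)x\rangle\ge\Big(\bar t\,\eta-\sigma\sqrt{\eta(1-\eta)}\Big)\|x\|^2 .$$

Thus $\tau\ge\tau_\eta$, which proves (2). If $y=x$, then $\psi_{aa}=2\|tx\|^2$, which gives the last claim. ∎

**Proof of Corollary 1.** Variation of constants and Grönwall's inequality give the following implication on $[0,T]$:

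$$\|e^{A_0t}\|\le\kappa e^{\alpha t},\quad\|A-A_0\|\le\frac1{\kappa T}\quad\Longrightarrow\quad\|e^{At}\|\le e\kappa e^{\alpha t}. \tag{6}$$

The derivative of the output in the parameter direction $(Y,Z,\Sigma)$ is

$$\dot y_k(t)=\int_0^tCe^{A(t-\tau)}Ye^{A\tau}s_k\,d\tau+Ze^{At}s_k+Ce^{At}\Sigma e_k . \tag{7}$$

On the ball of radius $1/(\kappa T)$ about $\theta_0$, we have $\|C\|,\|s_k\|\le2\kappa$. For unit directions, it follows that
$$\|y_k(t)\|\le4e\kappa^3e^{\alpha T},\qquad\|\dot y_k(t)\|\le(4e^2\kappa^4T+4e\kappa^2)e^{\alpha T}.$$
Hence $\|y\|,\|\dot y\|\le b$. Throughout the ball we get $\eta\le1-(7/8)^2<1/4$ and $\|\nabla L\|\le3b\|x\|$.

Theorem 1 gives $\delta\le2d/(t_{\min}^2\|x\|^2)$. Each step taken from the ball therefore has length at most $6db/(t_{\min}^2\|x\|)$. The iterates remain in the ball for the stated number of steps. ∎

## Appendix B. Proof of Theorem 2

We state the lemmas for both losses, so that Appendix C can reuse them. Write $L=\|r\|^2$, where $r=y-x$ or $r=(F_\epsilon(y)-F_\epsilon(x))/t$, and let $J=Dr$. For (3), assume in this appendix that no sampled $x_{kj}(t)$ is zero. Then $L$ is analytic near every exact model. At such a model,

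$$\nabla^2L=2J^\top J,\qquad J(Y,Z,\Sigma)=w\,\dot y,$$

where the product is coordinatewise, $w=1$ for the squared error, and $w_{kj}(t)=1/\big(t(\epsilon+|x_{kj}(t)|)\big)$ for (3).

We use three published facts.

- **(F1)** A nonzero real solution of a real constant-coefficient homogeneous linear differential equation of order $p$, whose characteristic roots satisfy $|\operatorname{Im}\lambda|\le\omega$, has at most $2p+\omega\ell/\pi$ zeros in an interval of length $\ell$ (Voorhoeve, 1976; Wang et al., 2011).
- **(F2)** The exact models of order $n$ form the set $\mathcal M=\{(Q^{-1}A_*Q,\,C_*Q,\,Q^{-1}S_*):\det Q\ne0\}$ (Callier and Desoer, 1991).
- **(F3)** If $M_0$ is a normal $n\times n$ matrix and $M$ is arbitrary, their eigenvalues can be paired at distances at most $(2n-1)\|M-M_0\|$ (Bhatia, 1997, Section VI.5).

### B.1 From curvature to the threshold

**Lemma 4.** *Let $L$ be analytic near a global minimizer $\hat\theta$, and let $\delta\lambda_{\max}(\nabla^2L(\hat\theta))<2$. Given a neighborhood of $\hat\theta$, every run started sufficiently close to $\hat\theta$ converges to a global minimizer in that neighborhood.*

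*Proof.* Put $\ell=L-L(\hat\theta)$. On a small closed ball about $\hat\theta$, the Łojasiewicz inequality gives $\|\nabla L\|\ge c_1\ell^{1-\gamma}$ for some $\gamma\in(0,1)$. For $\theta_i$ in a sufficiently small such ball, Taylor's theorem gives
$$\ell_i-\ell_{i+1}\ge c_2\|\nabla L(\theta_i)\|\,\|\theta_{i+1}-\theta_i\|.$$
By concavity, $\ell_i^\gamma-\ell_{i+1}^\gamma\ge\gamma c_1c_2\|\theta_{i+1}-\theta_i\|$. The path length up to the first exit is therefore at most $\ell_0^\gamma/(\gamma c_1c_2)$. A run started close enough never exits, and it converges. Its limit is critical, so $\ell=0$ there by the Łojasiewicz inequality. ∎

**Lemma 5.** *If $\|J\|\ge\beta$ at every exact model of order $d$, then $\delta^*\le\beta^{-2}$. If $\|J\|\le\beta$ at some exact model of order $n$, then every $\delta<\beta^{-2}$ is admissible at order $d\ge n$.*

*Proof.* The first claim follows from Lemma 3. For the second, replace $A$ by $A\oplus(-I_{d-n})$ and pad $C$ and $S$ with zeros. By (7), the new parameters contribute zero columns to $J$. Lemma 4 gives convergence, from an open set, to arbitrarily nearby models with zero loss.

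Fix $\Omega'\in(\Omega,\pi/h)$. The eigenvalues of sufficiently nearby models satisfy $|\operatorname{Im}\lambda|\le\Omega'$. Each function $y_{kj}-x_{kj}$ solves an equation of order $n+d$ and has at least $\lfloor T/h\rfloor$ zeros in $[0,T]$. For large $T$ this exceeds $2(n+d)+\Omega'T/\pi$. By (F1), the limit is exact. ∎

### B.2 The size of the data

Let $g(t)=(1+t)^{\nu-1}e^{\Lambda t}$. The Jordan form shows that $\|e^{A_*t}\|\asymp g(t)$ for $t\ge0$.

**Lemma 6.** *There is a constant $W$ such that, uniformly in $0\le a\le T-W$ and $b\ge0$,*
$$\sum_k\ \sum_{t\in\mathcal T_k\cap(a,a+W]}\|x_k(t+b)\|^2\gtrsim g(a+b)^2 .$$

*Proof.* Choose an integer $p>2n+\Omega ph/\pi$ and put $W=ph$. The offsets from $a$ of the next $p$ instants of any trajectory lie in the compact set
$$\{0\le\tau_1\le h,\quad h_0\le\tau_{l+1}-\tau_l\le h\}.$$
On this set, (F1) and observability give $\sum_l\|C_*e^{A_*\tau_l}z\|^2>0$ for $z\ne0$. By compactness, the sum is $\gtrsim\|z\|^2$.

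Take $z=e^{A_*(a+b)}s_{*k}$ and sum over $k$. Finally, $\|e^{A_*t}S_*\|\gtrsim\|e^{A_*t}\|$, because the columns of $A_*^lS_*$, $l<n$, span $\mathbb R^n$ and $A_*$ commutes with $e^{A_*t}$. ∎

Lemma 6 supplies lower bounds, and summing geometric tails supplies upper bounds, in

$$\|x\|\asymp g(T),\qquad\|tx\|\asymp Tg(T),\qquad\|(T-t)x\|\lesssim g(T). \tag{8}$$

These estimates also give $\bar t=T-O(1)$ and $\sigma=O(1)$.

### B.3 An invariant of exact models

Fix a real signal $u$ with $\|u\|=1$, and put $\tilde u=wu$. At an exact model, (7) gives $\langle u,J(Y,0,0)\rangle=\operatorname{tr}(\Psi Y)$, where

$$\Psi=\sum_k\sum_{t\in\mathcal T_k}\int_0^te^{A\tau}s_k\,\tilde u_k(t)^\top Ce^{A(t-\tau)}\,d\tau .$$

**Lemma 7.** *The nonzero eigenvalues $\zeta_l$ of $\Psi$, with multiplicities, are the same for all exact models of all orders. There are at most $n$ of them, and every exact model satisfies $\|J\|^2\ge\sum_l|\zeta_l|^2$.*

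*Proof.* The integrand has rank at most one. For $p\ge1$, the trace of $\Psi^p$ is therefore a sum of integrals of products of scalars of the form
$$\tilde u_k(t)^\top Ce^{A(t-\tau)}e^{A\tau'}s_{k'}=\tilde u_k(t)^\top x_{k'}(t-\tau+\tau').$$
These scalars do not depend on the exact model. The traces of all powers determine the nonzero eigenvalues, and the model $\theta_*$ shows that there are at most $n$. Finally, $\|J\|^2\ge\|\Psi\|_F^2\ge\sum_l|\zeta_l|^2$ by Schur triangularization. ∎

**Proof of Theorem 2(a).** Take $u=tx/\|tx\|$. Since $J(I,0,0)=tx$, we have $\operatorname{tr}\Psi=\|tx\|$. Lemma 7 and Cauchy–Schwarz give $\|J\|^2\ge\|tx\|^2/n$ at every exact model. Hence $\delta^*\le n/\|tx\|^2$.

Conversely, put $A_*$ in real Jordan form. In each block with real part $\Lambda$, multiply the $l$-th basis vector, or pair of basis vectors, by $T^{-(l-1)}$. This divides the nilpotent part of the block by $T$. The resulting exact model satisfies
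$$\|e^{At}\|\lesssim e^{\Lambda t}\ \text{ on }[0,T],\qquad\|C\|\lesssim1,\qquad\|S\|\lesssim T^{\nu-1}.$$
By (7), $\|\dot y_k(t)\|\lesssim T^\nu e^{\Lambda t}$ for unit directions. Thus $\|J\|\lesssim T^\nu e^{\Lambda T}$. Lemma 5 and (8) finish the proof. ∎

**Lemma 8.** *Suppose that the eigenvalues $\lambda_a$ with real part $\Lambda$ are simple. Put $\Gamma^w_{ab}=\langle wtx^{P_a},wtx^{P_b}\rangle$ and $B^2=\sum_{k,t,j}w_{kj}(t)^2e^{2\Lambda t}$. Then*
$$(\delta^*)^{-1/2}=\lambda_{\max}(\Gamma^w)^{1/2}+O(B).$$

*Proof.* Choose fixed real coordinates in which $A_*$ is the direct sum of a normal matrix with eigenvalues $\lambda_a$ and a matrix with the other eigenvalues. The $P_a$ are then Hermitian rank-one projectors with mutually orthogonal ranges. For some $\Lambda'<\Lambda$,
$$e^{A_*t}=\sum_ae^{\lambda_at}P_a+O(e^{\Lambda't}).$$

Insert this into (7). For $a\ne b$, the integral $\int_0^te^{\lambda_a(t-\tau)+\lambda_b\tau}d\tau$ is $O(e^{\Lambda t})$. So are the terms involving the remainder, $Z$ or $\Sigma$. Since $P_aYP_a=\operatorname{tr}(P_aY)P_a$, we obtain

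$$\|J-J_0\|=O(B),\qquad J_0(Y,Z,\Sigma)=\sum_a\operatorname{tr}(P_aY)\,wtx^{P_a}.$$

The operator $J_0$ is real, so complexification preserves its norm. The $P_a$ are orthonormal in the Frobenius inner product, and hence $\|J_0\|^2=\lambda_{\max}(\Gamma^w)$. This model has $\|J\|\le\|J_0\|+O(B)$.

Now let $u$ be a top left singular vector of $J_0$. At this model, $\|\Psi-\Psi_0\|_F=O(B)$, where $\Psi_0=\sum_a\langle u,wtx^{P_a}\rangle P_a$. The matrix $\Psi_0$ is normal and $\|\Psi_0\|_F=\|J_0\|$. By (F3),
$$\Big(\sum_l|\zeta_l|^2\Big)^{1/2}\ge\|J_0\|-O(B).$$
By Lemma 7, this bounds $\|J\|$ from below at every exact model. Apply Lemma 5. ∎

**Proof of Theorem 2(b).** For $w=1$ we have $B\lesssim e^{\Lambda T}$, while part (a) gives $(\delta^*)^{-1/2}\asymp Te^{\Lambda T}$. The claim follows from Lemma 8. ∎

### B.4 The convergence factor

**Lemma 9.** *Let $d=n$. For any positive weights $w$, at every point of $\mathcal M$,*
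$$\ker J=\{(AX-XA,\ CX,\ -XS):X\in\mathbb R^{n\times n}\},$$
*and this space has dimension $n^2$.*

*Proof.* These directions arise by differentiating a change of coordinates, so they lie in the kernel. Conversely, suppose $\dot y$ vanishes at the samples. Each coordinate of $\dot y$ solves the equation of order $2n$ given by the squared characteristic polynomial of $A$. For large $T$, (F1) shows that it vanishes identically. Hence every $CA^lS$ has zero derivative in this direction.

Let $\mathcal O$ and $\mathcal C$ be the observability and controllability matrices, and put $X=\mathcal O^\dagger\dot{\mathcal O}$. Differentiating $\mathcal O\mathcal C$ gives $\dot{\mathcal C}=-X\mathcal C$, and then $\dot{\mathcal O}=\mathcal OX$. The first blocks give $\dot S=-XS$ and $\dot C=CX$. Differentiating $\mathcal OA\mathcal C$ gives $\dot A=AX-XA$. Finally, $\dot{\mathcal O}=\mathcal OX$ shows that the direction determines $X$. ∎

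**Lemma 10.** *Let $d=n$, and let $P\ne0$ be a real spectral projector of $A_*$. For almost every initialization that leads to an exact model,*
$$R\ge q_0:=1-2\delta n\|wtx^P\|^2 .$$

*Proof.* Assume $q_0>0$, and fix $\theta^\circ\in\mathcal M$. Let $v=(P^\circ,0,0)$, where $P^\circ$ is $P$ in the coordinates of $\theta^\circ$. Then $Jv=wtx^P$.

Commutators have zero trace, so Lemma 9 shows that $(I,0,0)$ is orthogonal to $\ker J$. The component of $v$ orthogonal to $\ker J$ therefore has norm at least $\operatorname{tr}(P)/\sqrt n\ge1/\sqrt n$. It follows that $2J^\top J$ has a positive eigenvalue at most $2n\|wtx^P\|^2$. Thus $M=DG(\theta^\circ)$ has at least $n^2+1$ eigenvalues in $[q_0,1]$.

Fix a rational $q_1\in(0,q_0)$, and choose $q\in(q_1,q_0)$ as in Lemma 2. The range of $\Pi$ has codimension at least $n^2+1$. For small $\varrho>0$, consider orbits with a limit $\hat\theta\in\mathcal M$ such that

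$$\|\hat\theta-\theta^\circ\|<\varrho,\qquad\|\theta_i-\hat\theta\|\le\varrho q^i\quad\text{for all }i\ge0. \tag{9}$$

The errors $z_i=\theta_i-\hat\theta$ obey $z_{i+1}=\Phi(\hat\theta,z_i)$, where $\Phi(\theta,z)=G(\theta+z)-G(\theta)$. In this region, $\partial_z\Phi=M+O(\varrho)$ and $\partial_\theta\Phi=O(\|z\|)$, with constants that may depend on $T$, $\delta$ and $\theta^\circ$. For two such orbits, $\Delta_i=z_i-z_i'$ therefore satisfies $\Delta_{i+1}=M\Delta_i+\xi_i$ with
$$|\xi|_q\le O(\varrho)\big(|\Delta|_q+\|\hat\theta-\hat\theta'\|\big).$$

For small $\varrho$, Lemma 2 gives $\|\Delta_0\|\le2\|\Pi\Delta_0\|+\|\hat\theta-\hat\theta'\|$. So $\theta_0$ is a Lipschitz function of $(\hat\theta,\Pi z_0)$. This pair lies in $\mathcal M\times\operatorname{range}\Pi$, whose Hausdorff dimension is at most $\dim\theta-1$. The starting points of orbits satisfying (9) thus form a null set.

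Cover $\mathcal M$ by countably many of these neighborhoods. Every orbit that converges to $\mathcal M$ with $R\le q_1$ has a tail satisfying (9) in one of them. Apply Lemma 1 and take the union over $q_1$. ∎

**Proof of Theorem 2(c).** If $\delta>n/\|tx\|^2$, the initializations in question form a null set by part (a). Otherwise apply Lemma 10. ∎

## Appendix C. Proof of Theorem 3

**Generic initial states.** For a unit vector $v$, the set $\{s:|v^\top s|<t^{-2}\}$ has measure $O(t^{-2})$ within a fixed ball. These measures are summable along each sampling sequence. Take $v^\top$ proportional to $e_j^\top C_*e^{A_*t}$. By Borel–Cantelli, for almost every $S_*$ no sampled coordinate vanishes, and
$$|x_{kj}(t)|\gtrsim t^{-2}\|e_j^\top C_*e^{A_*t}\|$$
at all sampling instants. Fix such an $S_*$. By the Jordan form, at every sample,

$$T^{-O(1)}e^{\Lambda_j^+t}\le\epsilon+|x_{kj}(t)|\le T^{O(1)}e^{\Lambda_j^+t}. \tag{10}$$

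**Part (a), upper bound on $\delta^*$.** Take any exact model, and an output $j$ with $\Lambda_j^+=\mu$. Varying row $j$ of $C$ shows that, at every sample,
$$\|e^{At}s_k\|\le\|J\|/w_{kj}(t)\le\|J\|\,T^{O(1)}e^{\mu T}.$$
Let $t_1$ be the first instant of trajectory 1. Varying $s_1$ gives $\|Ce^{At_1}\|\lesssim\|J\|$. Since the model is exact,
$$\|x_k(t+t_1)\|\le\|Ce^{At_1}\|\,\|e^{At}s_k\|\le\|J\|^2\,T^{O(1)}e^{\mu T}.$$
By Lemma 6 with $a=T-W$ and $b=t_1$, the left side is $\gtrsim e^{\Lambda T}$ at some sample. Hence $\|J\|^2\ge T^{-O(1)}e^{(\Lambda-\mu)T}$, with constants independent of the model. Apply Lemma 5.

**Part (a), lower bound on $\delta^*$.** Choose fixed coordinates with $A_*=\bigoplus_aA_a$, where all eigenvalues of $A_a$ have real part $\alpha_a$. Put $\beta_a=(\alpha_a-\mu)^+\in[0,\Lambda-\mu]$. Multiply block $a$ of $C_*$ by $e^{\beta_aT/2}$ and block $a$ of $S_*$ by $e^{-\beta_aT/2}$. The model remains exact.

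On $[0,T]$ we have $\|e^{A_at}\|\le T^{O(1)}e^{(\mu+\beta_a)t}$. By (10), every weight satisfies $w_{kj}(t)\le T^{O(1)}e^{-\mu t}$. If block $a$ of row $j$ of $C_*$ is nonzero, then $\Lambda_j^+\ge\mu+\beta_a$, and so
$$w_{kj}(t)\le T^{O(1)}e^{-(\mu+\beta_a)t}.$$

Using (7), we bound the entries of row $(k,t,j)$ of $J$ up to factors $T^{O(1)}$:

- For block $b$ of $C$, the bound is $e^{-\beta_bT/2+\beta_bt}\le e^{\beta_bT/2}$.
- For block $a$ of $s_k$, the bound is $e^{\beta_aT/2}$.
- For block $(a,b)$ of $A$, the bound is $e^{(\beta_a-\beta_b)T/2+(\beta_b-\beta_a)^+t}\le e^{|\beta_a-\beta_b|T/2}$.

In the last two cases, the entry vanishes unless block $a$ of row $j$ is nonzero, so the sharper bound on $w$ applies. There are $O(T)$ entries in total. Therefore $\|J\|^2\le T^{O(1)}e^{(\Lambda-\mu)T}$, and Lemma 5 completes part (a).

**Part (b).** Let $P$ be the projector of the rightmost eigenvalue, which is real. Every output sees this mode. For almost every $S_*$ we thus have $x^P_{kj}(t)=c_{kj}e^{\Lambda t}$ with all $c_{kj}\ne0$. Also $x-x^P=O(e^{\Lambda't})$ for some $\Lambda'<\Lambda$.

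It follows that $|t\,w_{kj}(t)x^P_{kj}(t)|$ tends to one exponentially fast, and that $w_{kj}(t)e^{\Lambda t}\lesssim1/t$. Hence $\Gamma^w=mN+O(1)$ and $B=O(1)$. Since $N\asymp T$, Lemma 8 gives the claim.

**Part (c).** We may assume $\delta\le\delta^*$. Apply Lemma 10 with $P=I$, using $\|wtx\|^2\le mN$ and part (a). ∎

## Appendix D. Proof of Theorem 4

In case (i), write $\epsilon(t)=\epsilon$. In both cases there is $p_1$ such that, at every sample,

$$\epsilon(t)+|x_{kj}(t)|\ge T^{-p_1}e^{\Lambda t}. \tag{11}$$

In case (i), this is (10). In case (ii), it follows from Lemma 6 with $a=t-W$ and $b=0$ when $t\ge W$, and from $\epsilon(t)\ge\epsilon$ otherwise.

**Smoothness.** For large $T$, we have $\|e^{\hat At}\|\le T^ne^{\Lambda t}$ on $[0,T]$. By (6), the same bound holds up to a factor $e$ within distance $T^{-n-1}$ of $\hat\theta$. The first and second derivatives of $e^{At}$ in $A$ are single and double integrals of products of exponentials whose times sum to $t$. The first two parameter derivatives of $y_k(t)$ are therefore at most $T^{O(1)}e^{\Lambda t}$ on this ball.

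On a smaller ball of radius $T^{-O(1)}$, inequality (11) consequently holds for $y$ with half its right side. Since
$$\nabla r_{kj}(t)=\frac{\nabla y_{kj}(t)}{t\,\big(\epsilon(t)+|y_{kj}(t)|\big)},$$
there is $\beta=T^{p_0}$, $p_0>0$, such that $\|J\|\le\beta$ and $J$ is $\beta$-Lipschitz within distance $1/\beta$ of $\hat\theta$.

**Growth away from the solutions.** Fix a horizon $T_0$ at which Lemma 9 holds, and let $r_0$ and $J_0$ be the corresponding residual and its Jacobian at $\hat\theta$. By Lemma 9 and the inverse function theorem, every $\theta$ near $\hat\theta$ can be written as $\theta'+v$, with $\theta'\in\mathcal M$ near $\hat\theta$ and $v\perp\ker J_0$. Because $r_0$ is $C^1$ and vanishes on $\mathcal M$, we have $r_0(\theta)=J_0v+o(\|v\|)$ as $\theta\to\hat\theta$.

A longer horizon only adds coordinates to the residual. Hence there are $c_0\in(0,1]$ and a neighborhood of $\hat\theta$, both independent of $T$, on which
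$$\|r(\theta)\|\ge c_0\operatorname{dist}(\theta,\mathcal M).$$

**Contraction.** Set $p=4p_0$, so that $\delta=\beta^{-4}\le1/(4\beta^2)$ for large $T$. Let $D_i=\operatorname{dist}(\theta_i,\mathcal M)$, and suppose that $\|\theta_i-\hat\theta\|\le c_0/(2\beta)$. The set $\mathcal M$ of exact models is closed, so it has a point $\bar\theta$ nearest to $\theta_i$. This point lies within $1/\beta$ of $\hat\theta$. With $r$ and $J$ evaluated at $\theta_i$,
$$\|r-J(\theta_i-\bar\theta)\|\le\beta D_i^2/2\le\|r\|/4 .$$
Since $\nabla L=2J^\top r$, it follows that
$$D_{i+1}^2\le D_i^2-3\delta\|r\|^2+4\delta^2\beta^2\|r\|^2\le(1-2\delta c_0^2)D_i^2 .$$
Thus $D_{i+1}\le(1-\delta c_0^2)D_i$. Also $\|\theta_{i+1}-\theta_i\|\le2\delta\beta^2D_i$.

Summing the step lengths bounds the distance from $\hat\theta$ by $\beta^{-4}+2\beta^{-2}/c_0^2$, which is less than $c_0/(2\beta)$ for large $T$. By induction, these estimates hold for all $i$. The iterates therefore converge to a point $\theta_\infty\in\mathcal M$, and

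$$\|\theta_i-\theta_\infty\|\le\frac{2\beta^2}{c_0^2}D_i\le(1-c_0^2T^{-p})^i .\qquad∎$$
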